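\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Gradient Fusion in Federated Learning: Optimal Averaged Rate and
Exponential Dimension Dependence of the Last Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the worst-case accuracy of SGFusion, a federated method in
which a geographical zone adds attention-weighted gradients of sampled zones to
its own gradient. The losses are $\mu$-strongly convex and $G$-Lipschitz, and
their minimizers lie within distance $\tau$. Nguyen et al.\ state a
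last-iterate bound of order $\log T/T+\tau$, with constants that grow with the
number of sampled zones. We prove that a running average of the same iterates
has excess risk at most $4G^2/(\mu T)+qG\tau$, where $q$ is the probability
that some zone is sampled. This improves both terms, and the coefficient $q$ is
optimal. For the last iterate the stated bound is false, and we give its
replacement. Let $\Delta=1/T+q\mu\tau/G$. With deterministic neighbor sets in
dimension $d\ge5$, the worst-case error in units of $G^2/\mu$ is of order
$\min\{e^{\Theta(d)}\Delta,\Delta^{\alpha+o(1)}\}$, where
$\alpha=(1+e^{-\tanh(G^2/2)})/2<1$. The upper bound $\Delta^\alpha$ holds for
all sampling probabilities, and so does the dimension-dependent one if $1/T$ is
replaced by $T^{\varepsilon-1}$. None of the upper bounds depends on the number
of zones.
\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} for mobile users can be organized by
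geography. Each zone trains its own model and borrows gradients from other
zones \cite{jiang}. SGFusion, due to Nguyen et al.\ \cite{sgf}, draws the
lending zones at random and weights their gradients by self-attention. Let
$p_{z,z'}$ be the probability that zone $z$ samples zone $z'$. The main theorem
of \cite{sgf} states that, with learning rate $1/(\mu t)$,
\begin{equation}\label{eq:source}
\E F_z(\theta_z^T)-F_z(\theta_z^*)\le
\frac{10G^2}{\mu T}+\frac{16G^2}{\mu T}\Big(1+\log\frac T2\Big)
+\frac{\bar G}{2\mu}\,\frac{1+\log T}{T}
+\frac{3G\tau}{2}\sum_{z'\ne z}p_{z,z'},
\end{equation}
where $\bar G$ is of order $G^2(1+\sum_{z'}p_{z,z'})^2$.

\textbf{Challenges.} The attention weights depend on the current model, so the
fused vector is not a stochastic gradient of a fixed convex objective. This
affects the proof of \eqref{eq:source}. That proof compares the iterates with a
point $\theta$, at a cost of $G\|\theta^*_{z'}-\theta\|$ per neighbor, and then
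invokes the last-iterate argument of Shamir and Zhang \cite{sz}. Their argument
takes $\theta$ to be an earlier iterate, for which the cost is not bounded by
$G\tau$. We therefore ask: \textit{what accuracy does attention-weighted fusion
guarantee, and which model should a zone return?}

\textbf{Contributions.} We work under the three assumptions of \cite{sgf}, with
its update rule and learning rate.
\begin{enumerate}
\item A running average has excess risk at most $4G^2/(\mu T)+qG\tau$, where
$q\le\min\{1,\sum_{z'}p_{z,z'}\}$ (Theorem~\ref{thm:avg}). Compared with
\eqref{eq:source}, this removes the logarithm and the dependence on the number
of zones, and it has the best possible coefficient of $G\tau$.
\item In dimension $d$, the last iterate has error at most
$C^d\Delta\,G^2/\mu$ for deterministic neighbor sets. A nearly identical bound
holds under random sampling (Theorem~\ref{thm:dim}).
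\item In every dimension, the last iterate has error
$O(\Delta^\alpha G^2/\mu)$ (Theorem~\ref{thm:free}).
\item Both the exponential dependence on $d$ and the exponent $\alpha$ are
necessary (Theorem~\ref{thm:lower}). Hence \eqref{eq:source} fails in its rate
and in its heterogeneity term, and the change of output in item~1 is needed.
\end{enumerate}

\section{Background and Related Work}

\textbf{Weighted gradient averaging.} Training a personal model on a weighted
sum of peer gradients is analyzed in \cite{chayti,even}, and with adaptive
weights in \cite{phil,kisel}. These works measure heterogeneity through
gradients or data distributions, and the adaptive analyses assume smoothness.
Efroni et al.\ \cite{efroni} design weights for objectives with a common
minimizer. Here only the minimizers are assumed close, there is no smoothness
constant, and the weighting rule is given.

\textbf{The last iterate for one objective.} For a single strongly convex
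Lipschitz loss, the last iterate has error $O(\log T/T)$ \cite{sz}. This is
tight for the standard learning rate \cite{harvey} and, by de Feo
\cite{defeo}, for every schedule chosen without knowing $T$. Knowing $T$
removes the logarithm \cite{jain}, and so does averaging \cite{sz,lsb}. Koren
and Segal \cite{koren} asked how the last-iterate error depends on the
dimension, and Beretta et al.\ \cite{ber1,ber2} give sharp answers for a single
convex loss. Their work is the closest to Theorem~\ref{thm:dim}. In all these
results the last iterate loses at most a logarithmic factor, whereas with
attention it loses a power of $T$ already when $d=O(\log T)$. A polynomial loss
with a different cause, adaptive step sizes, is known for AdaGrad-Norm
\cite{adagrad}.

\textbf{Borrowed techniques.} Theorem~\ref{thm:avg} uses polynomial-decay
averaging \cite{sz,lsb}, with the degree tuned to the sampling.
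Theorem~\ref{thm:dim} starts from the suffix averages of \cite{sz} and uses a
robust form of Rankin's bound for vectors at obtuse angles \cite{rankin}.
Theorem~\ref{thm:free} uses a Moreau envelope with shrinking parameter, as do
Condat and Richt\'arik \cite{condat}, who credit Grimmer and Shen (see also
\cite{ou}). Its moving comparison point is in the style of Zamani and Glineur
\cite{zg}. The lower bound follows \cite{harvey} in building losses around a
prescribed trajectory. Its extra coordinate that keeps the iterates distinct
also appears in \cite{defeo}. All proofs below are self-contained.

\section{Stochastic Geographic Gradient Fusion}

Zones train separately, so we fix a zone $z$ and label it $0$. The zones that it
samples with positive probability are labeled $j=1,2,\dots$, and we write
$p_j=p_{z,j}$ and $x_t=\theta_z^t$. As in the analysis of \cite{sgf}, the
dendrogram is fixed, and zone $j$ belongs to the sampled set $\mathcal N_t$
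with probability $p_j$, independently across zones and rounds. Put
\[
q=\Pr(\mathcal N_t\ne\emptyset)=1-\prod_j(1-p_j).
\]
The dendrogram assigns probabilities of total mass one to the ancestors of $z$,
and each ancestor contributes at least one zone. Hence $\sum_jp_j\ge1$ and
$q\ge1-1/e$, which we assume throughout. We say that the neighbor set is
\emph{deterministic} if every $p_j$ equals $1$. This occurs when $z$ is a child
of the root. It also covers Zone Gradient Diffusion \cite{jiang}.

No function on $\R^d$ is both strongly convex and Lipschitz. We therefore work
on a compact convex set $\Theta\subset\R^d$ with Euclidean projection $\Pi$.
The projection is never active in Theorem~\ref{thm:lower}, so that result
applies to the unprojected method too. Algorithm~\ref{alg} is the method of
\cite{sgf} with a running average added. The average does not affect the
iterates.

\begin{algorithm}[h]
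\caption{SGFusion for one zone, with a running average}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x_1\in\Theta$ and set $\bar x_0=x_1$
\FOR{$t=1,\dots,T$}
\STATE $\bar x_t\leftarrow\bar x_{t-1}+\frac{1+q}{t+q}(x_t-\bar x_{t-1})$
\STATE Draw $\mathcal N_t$. For $j\in\mathcal N_t$, set
$w_j\leftarrow\exp\sigma(\ip{\nabla F_0(x_t)}{\nabla F_j(x_t)})$, where
$\sigma$ is the sigmoid
\STATE $g_t\leftarrow\nabla F_0(x_t)+\sum_{j\in\mathcal N_t}\lambda_j\nabla
F_j(x_t)$, where $\lambda_j=w_j/\sum_{k\in\mathcal N_t}w_k$
\STATE $x_{t+1}\leftarrow\Pi\big(x_t-g_t/(\mu t)\big)$
\ENDFOR
\STATE \textbf{Return:} the average $\bar x_T$, or the last iterate $x_T$ as
in \cite{sgf}
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

\subsection{Convergence Analysis}

The symbol $\nabla F_j$ denotes the gradient or a fixed measurable choice of
subgradient. The following assumptions apply to every zone.

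\begin{assumption}\label{a1}
$F_j(y)\ge F_j(x)+\ip{\nabla F_j(x)}{y-x}+\frac\mu2\|y-x\|^2$ for all
$x,y\in\Theta$.
\end{assumption}
\begin{assumption}\label{a2}
$\|\nabla F_j(x)\|\le G$ for all $x\in\Theta$.
\end{assumption}
\begin{assumption}\label{a3}
The minimizers over $\Theta$ satisfy $\|\theta_i^*-\theta_j^*\|\le\tau$.
\end{assumption}

Write $f_j=F_j-F_j(\theta_j^*)$ for the excess risk. In the proofs of
Theorems~\ref{thm:avg}--\ref{thm:free} we measure lengths in units of $G/\mu$
and losses in units of $G^2/\mu$, leaving the attention weights unchanged. In
these units $G=\mu=1$. Strong convexity gives
$f_j(x)\ge\frac12\|x-\theta_j^*\|^2$ and
$\ip{\nabla F_j(x)}{x-\theta^*_j}\ge\|x-\theta_j^*\|^2$. Hence
$\|x-\theta_j^*\|\le1$ and $f_j\le1$ on $\Theta$.

\begin{theorem}\label{thm:avg}
Under Assumptions \ref{a1}--\ref{a3}, for every $T\ge1$,
\[
\E f_0(\bar x_T)\le\frac{4G^2}{\mu T}+qG\tau .
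\]
Conversely, for any sampling probabilities and any $0<\tau\le qG/(2\mu)$, some
one-dimensional instance has
$\lim_T\E f_0(\bar x_T)\ge qG\tau-\frac32\mu\tau^2$.
\end{theorem}

\begin{proof}
Let $D_t=\E\|x_t-\theta_0^*\|^2$ and $e_t=\E f_0(x_t)$. Every neighbor
satisfies $F_j(x_t)-F_j(\theta_0^*)\ge-\tau$. The weights $\lambda_j$ sum to
one with probability $q$, and to zero otherwise. So $\E\|g_t\|^2\le1+3q$, and
Assumption~\ref{a1} gives
\begin{equation}\label{eq:rec}
e_t-q\tau\le\tfrac12\big[(t-1-q)D_t-tD_{t+1}\big]+\frac{1+3q}{2t}.
\end{equation}
Set $\omega_1=1$ and $\omega_{t+1}=(1+q/t)\omega_t$. By induction,
$W_T:=\sum_{t\le T}\omega_t=T\omega_{T+1}/(1+q)$ and
$\bar x_T=\sum_{t\le T}\omega_tx_t/W_T$. For $t\ge2$,
\[
\omega_t(t-1-q)=\omega_{t-1}\frac{(t-1)^2-q^2}{t-1}\le\omega_{t-1}(t-1).
\]
Thus the brackets in \eqref{eq:rec}, weighted by $\omega_t$, have a
nonpositive sum. Also $\sum_{t\le T}\omega_t/t=(\omega_{T+1}-1)/q$. By
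convexity,
\[
\E f_0(\bar x_T)-q\tau\le\frac{(1+q)(1+3q)}{2qT}\le\frac4T,
\]
where the last step holds for $1/3\le q\le1$.

For the converse take $\Theta=[0,\tau]$, $F_0(x)=x^2/2+(q-(1+q)\tau)x$, and
$F_j(x)=x^2/2-x$ for $j\ge1$. The assumptions hold, with minimizers $0$ and
$\tau$. The conditional mean of $g_t$ is $(1+q)(x_t-\tau)$, so
$\E(x_{t+1}-\tau)^2\le(1-2/t)\E(x_t-\tau)^2+4/t^2$. Hence $x_t$ and $\bar x_t$
tend to $\tau$ in $L^2$. Finally, $f_0(\tau)\ge q\tau-\frac32\tau^2$.
\end{proof}

Letting $\tau\to0$ shows that the coefficient $q$ cannot be lowered. The order
$G^2/(\mu T)$ is the classical limit for first-order methods in high dimension
\cite{ny}, which applies already when all zones have the same loss.

We record one more consequence of \eqref{eq:rec}. Since $e_t\ge D_t/2$, we have
$D_{t+1}\le(1-2/t)D_t+2q\tau/t+4/t^2$. As $D_t\le1$, induction from $t=2$ gives
\begin{equation}\label{eq:dist}
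D_t\le4/t+q\tau\qquad(t\ge1).
\end{equation}

\subsection{Upper Bounds for the Last Iterate}

Two raw weights $w_i,w_j$ differ by a factor of at most
$\exp(\sigma(G^2)-\sigma(-G^2))$. In the original units, define
\begin{equation}\label{eq:par}
\rho=e^{\tanh(G^2/2)}\in(1,e),\qquad \beta=\frac{\rho-1}{\rho+1},\qquad
\alpha=\frac1{1+\beta}=\frac{\rho+1}{2\rho},\qquad
\Delta=\frac1T+\frac{q\mu\tau}{G}.
\end{equation}
Here $\rho$ is exactly that factor. Normalizing the weights over a random set
might be expected to square it. The next lemma shows that this does not happen,
which is essential for the sharp exponent. Let $\bar\lambda_j(w)$ be the
expected attention weight of zone $j$, counted as zero when $j$ is not sampled.

\begin{lemma}\label{lem:att}
For $w$ with entries in $[1,\rho]$, the ratios
$r_j=\bar\lambda_j(w)/\bar\lambda_j(\one)$ satisfy $r_i\le\rho r_j$ for all
$i,j$.
\end{lemma}

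\begin{proof}
Fix $i\ne j$. Raising $w_i$ or lowering $w_j$ can only increase $r_i/r_j$, so
assume $w_i=\rho$ and $w_j=1$. Let $U$ be the total weight of the sampled zones
other than $i$ and $j$. For $c>0$ put
\[
R(c,w)=\E(c+U)^{-1},\qquad
J(c,w)=-\partial_c\log R(c,w)=\frac{\E(c+U)^{-2}}{\E(c+U)^{-1}}.
\]
By Cauchy--Schwarz, $J$ is nonincreasing in $c$. We claim that it is also
nonincreasing in $w_k$ as long as $w_k\le c$.

Let $V$ be $c+U$ with zone $k$ left out, and let $X=V+w_k$. By
differentiation, the claim amounts to $J\le2\,\E X^{-3}/\E X^{-2}$. Now $J$
lies between $\E V^{-2}/\E V^{-1}$ and $\E X^{-2}/\E X^{-1}$, and the former is
the larger by monotonicity in $c$. Both $1/V$ and $V/X^2$ are nonincreasing
functions of $V\ge w_k$. They are therefore nonnegatively correlated under the
law tilted by $1/V$. This fact and $X\le2V$ give
\[
\frac{\E V^{-2}}{\E V^{-1}}\le\frac{\E[V^{-1}X^{-2}]}{\E X^{-2}}
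\le\frac{2\,\E X^{-3}}{\E X^{-2}},
\]
which proves the claim.

The two monotonicity properties, with a change of scale in the middle, yield
\[
\int_\rho^{\rho+1}\!J(c,w)\,dc\le\int_1^2\!J(c,\one)\,dc
=\int_\rho^{2\rho}\!J(c,\rho\one)\,dc
\le\int_\rho^{2\rho}\!J(c,w)\,dc\le\int_1^{\rho+1}\!J(c,w)\,dc.
\]
With $m=R(\rho+1,w)/R(2,\one)$, this says
$R(\rho,w)\le mR(1,\one)\le R(1,w)$. Therefore
\[
r_i=\rho\,\frac{(1-p_j)R(\rho,w)+p_jR(\rho+1,w)}{(1-p_j)R(1,\one)+p_jR(2,\one)}
\le\rho m,\qquad
r_j=\frac{(1-p_i)R(1,w)+p_iR(\rho+1,w)}{(1-p_i)R(1,\one)+p_iR(2,\one)}\ge m.
\qedhere
\]
\end{proof}

Define the reference loss $S=f_0+\sum_{j\ge1}\bar\lambda_j(\one)f_j$. In
normalized units it is convex and $2$-Lipschitz, with $f_0\le S\le2$ and
$S(\theta_0^*)\le q\tau$.

Since $\sum_j\bar\lambda_j(w)=q$ for every $w$, the number $1$ lies between the
smallest and the largest $r_j$. Let $c=\min_jr_j$ at round $t$. By
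Lemma~\ref{lem:att}, $c\in[1/\rho,1]$, and the interval $[c,\rho c]$ contains
$1$ and every $r_j$. As each $f_j$ is convex and nonnegative, the conditional
mean $\bar g_t$ of $g_t$ satisfies
$\ip{\bar g_t}{x_t-y}\ge c\,(S(x_t)-\rho S(y))$. Put $\gamma_t=c/t$ and
$\xi_t=g_t-\bar g_t$. Then, for all $y\in\Theta$,
\begin{equation}\label{eq:step}
\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\gamma_t\big(S(x_t)-\rho S(y)\big)
+\frac4{t^2}-\frac2t\ip{\xi_t}{x_t-y}.
\end{equation}
Here $\gamma_t\in[1/(\rho t),1/t]$ is determined by $x_t$. Given the past,
$\xi_t$ has mean zero, norm at most $4$, and second moment at most $4$. Below
we write $t_0=\lceil T/2\rceil$.

\begin{theorem}\label{thm:dim}
There is an absolute constant $C$ such that, under Assumptions
\ref{a1}--\ref{a3} in dimension $d$, for all $T\ge1$ and
$\varepsilon\in(0,1)$,
\[
\E f_0(x_T)\le C^{d+1/\varepsilon}
\Big(\frac{G^2}{\mu T^{1-\varepsilon}}+qG\tau\Big).
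\]
If the neighbor set is deterministic, then
$f_0(x_T)\le C^d\big(G^2/(\mu T)+G\tau\big)$.
\end{theorem}

\begin{proof}
We show that, with few exceptions, each large multiplicative increase of the
suffix average of $S$ produces a vector at a nearly obtuse angle to earlier
ones. There is room for only $O(d)$ such vectors.

\emph{Step 1: noise.} Assume $T\ge2$. For a suitable absolute constant $C_0$
and $\nu=C_0\log T/T$, the following holds with probability at least $1-1/T$
for all $t_0\le u\le s\le t\le T$:
\begin{equation}\label{eq:noise}
\Big|\sum_{r=s}^t\frac2r\ip{\xi_r}{x_r-x_u}\Big|
\le\sqrt{\nu k_s}\Big(\max_{s\le r\le t}\|x_r-x_u\|+\frac1T\Big),
\qquad k_s:=\sum_{r=s}^T\gamma_r .
\end{equation}
To see this, fix $R=2^i/T\le4$ with $i\ge0$, and keep only the terms with
$\|x_r-x_u\|\le R$. They are martingale differences bounded by $8R/r$. Apply
Azuma's inequality and a union bound over the at most $T^5$ choices of
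$(u,s,t,R)$. Then take the least $R$ that is at least the maximum in
\eqref{eq:noise}, and use $\sum_{r=s}^Tr^{-2}\le6k_s/T$. For a deterministic
neighbor set $\xi_r=0$, and we take $\nu=0$.

\emph{Step 2: suffix averages.} Let $L=6/T+q\tau+9\nu T^{\varepsilon/2}$. We
will bound $\E f_0(x_T)$ by a multiple of $L$, so we may assume $L\le1$. Put
\[
\tilde S=S+L,\qquad E_t=\sum_{r=t}^T\gamma_r\tilde S(x_r),\qquad
A_t=E_t/k_t,\qquad \delta_t=\sqrt{\nu/A_t}\le\tfrac13 .
\]
For $t_0\le t\le T$ we have $\gamma_t\in[1/(3T),2/T]$ and $E_t\in[2/T^2,6]$,
and $k_t\le7k_{t+1}$ if $t<T$. Also $k_{t_0}\in[1/6,2]$. Since $\rho<3$ and
$4/t^2\le4\gamma_tL$, inequality \eqref{eq:step} implies
\begin{equation}\label{eq:step2}
\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\gamma_t\big(\tilde S(x_t)-3\tilde S(y)\big)
-\frac2t\ip{\xi_t}{x_t-y}.
\end{equation}
Summing with $y=\theta_0^*$, taking expectations and using \eqref{eq:dist}
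gives $\E A_{t_0}\le78L$. As $f_0(x_T)\le A_T$, it remains to bound
$A_T/A_{t_0}$ on the event \eqref{eq:noise}.

Let $R_s=\max_{s\le r\le T+1}\|x_r-x_s\|$. Summing \eqref{eq:step2} from $s$
with $y=x_s$ shows that both $R_s^2$ and $2E_s$ are at most
\[
X:=6k_s\tilde S(x_s)+\delta_s\sqrt{E_s}\,\big(R_s+\sqrt{E_s}\big).
\]
The last term is then at most $X/2$. Therefore
\begin{equation}\label{eq:local}
R_s^2\le12k_s\tilde S(x_s),\qquad A_s\le6\tilde S(x_s).
\end{equation}
The second inequality and $\log(k_t/k_{t+1})\le7\gamma_t/k_t$ give
\begin{equation}\label{eq:decay}
E_{t+1}\le E_t\Big(1-\frac{\gamma_t}{6k_t}\Big)
\le E_t\Big(\frac{k_{t+1}}{k_t}\Big)^{1/42}.
\end{equation}

\emph{Step 3: levels.} Let $K=9^{84}$, and let $n$ be the number of integers
$i\ge1$ with $(7K)^iA_{t_0}<A_T$. For $1\le i\le n$, let $t_i$ be the last time
with $A_t\le(7K)^iA_{t_0}$. From now on a subscript $i$ or $j$ on
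$A,E,k,\delta$ stands for $t_i$ or $t_j$.

Since $A_{t+1}\le7A_t$, we have $A_i>(7K)^iA_{t_0}/7$. Hence
$A_i\ge K^{i-j}A_j$ for $j<i$, and $\delta_i\le K^{-i/2}T^{-\varepsilon/4}$.
As $E_i\le E_j$, it follows that $k_i\le K^{j-i}k_j$, and \eqref{eq:decay}
gives $E_i\le81^{j-i}E_j$. Moreover, $A_t$ is a convex combination of
$\tilde S(x_t)$ and $A_{t+1}$, so $\tilde S(x_{t_i})\le A_i$.

Put $y_i=x_{t_i}-x_{T+1}$. By \eqref{eq:local},
$\|y_i\|^2\le R_{t_i}^2\le12E_i$. For $j<i$, sum \eqref{eq:step2} from $t_i$ to
$T$ with $y=x_{t_j}$. The maximum in \eqref{eq:noise} is at most
$2R_{t_i}+\|y_j\|\le7\sqrt{E_i}+\|y_j\|$, so
\[
\|y_j\|^2\le\|y_i-y_j\|^2-2E_i+6E_i/K
+\delta_i\sqrt{E_i}\,\big(8\sqrt{E_i}+\|y_j\|\big).
\]
Consequently
\begin{equation}\label{eq:angle}
2\ip{y_i}{y_j}\le\|y_i\|^2-E_i+\delta_i\sqrt{E_i}\,\|y_j\|\qquad(j<i).
\end{equation}

\emph{Step 4: counting.} Call $i$ \emph{negligible} if
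$\|y_i\|^2\le\delta_iE_i$, \emph{short} if $\delta_iE_i<\|y_i\|^2\le E_i$, and
\emph{long} otherwise.

If $j<i$ are both negligible, \eqref{eq:angle} and Cauchy--Schwarz give
$E_i/2\le3\sqrt{\delta_iE_i}\,\|y_j\|$. Hence
$E_i\le36\delta_i\delta_jE_j\le T^{-\varepsilon/2}E_j$. As
$E_t\in[2/T^2,6]$, at most $1+8/\varepsilon$ indices are negligible. If
$\nu=0$, at most one is.

If $j<i$ are both short or both long, \eqref{eq:angle} gives
\[
\frac{\ip{y_i}{y_j}}{\|y_i\|\|y_j\|}
\le\sqrt{3E_i/E_j}+\tfrac12\sqrt{\delta_i}\le3^{j-i}.
\]
Write the Gram matrix of the unit vectors of one class as $P-N$, its entrywise
positive and negative parts. The row sums of $P$ are at most $2$, so
$\|P\|\le2$. As $P-N$ is positive semidefinite, the largest eigenvalue of $N$
is at most $2$. By Perron--Frobenius this eigenvalue equals $\|N\|$. The Gram
matrix thus has norm at most $4$ and rank at most $d$. Its trace is the size of
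the class, which is therefore at most $4d$.

So $n\le8d+1+8/\varepsilon$, and $n\le8d+1$ if $\nu=0$. We have
$A_T\le(7K)^{n+1}A_{t_0}$, and the event that \eqref{eq:noise} fails
contributes at most $1/T$ to $\E f_0(x_T)$. Finally,
$L\le q\tau+O(T^{\varepsilon-1}/\varepsilon)$ in general, and $L=q\tau+6/T$ if
$\nu=0$.
\end{proof}

In fixed dimension the limiting error is thus linear in $\tau$. The next
theorem shows that the exponential growth in $d$ eventually stops.

\begin{theorem}\label{thm:free}
Under Assumptions \ref{a1}--\ref{a3}, in every dimension and for all sampling
probabilities,
\[
\E f_0(x_T)\le C_\rho\,\frac{G^2}{\mu}\,\Delta^\alpha ,
\]
where $C_\rho$ depends only on $\rho$.
\end{theorem}

\begin{proof}
As $f_0\le1$, assume $\Delta\le1/4$. Let $\kappa=\rho+1$,
$a=2/\kappa=1-\beta$ and $b=2\kappa/T$. For $\ell>0$ define
\[
V(x,\ell)=\min_{y\in\Theta}\big\{\ell S(y)+\tfrac12\|x-y\|^2\big\},\qquad
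\Phi(x,\ell)=(\ell+b)^{-a}V(x,\ell).
\]

\emph{Step 1: one round.} Let $t\ge t_0$, let $\ell$ be determined by the past,
and suppose $\ell'=\ell-\kappa\gamma_t>0$. Put $u=\gamma_t/\ell<1/2$. Let $y$
attain $V(x_t,\ell)$, and set $y'=((1-2u)y+ux_t)/(1-u)$. Since
$\ell'+\rho\gamma_t=\ell(1-u)$ and $1-2u\le(1-u)^2$,
\[
(\ell'+\rho\gamma_t)S(y')-\gamma_tS(x_t)\le(1-2u)\ell S(y),\qquad
\|x_t-y'\|^2\le(1-2u)\|x_t-y\|^2 .
\]
Applying \eqref{eq:step} at $y'$ gives
\[
V(x_{t+1},\ell')\le(1-2u)V(x_t,\ell)+2/t^2-\ip{\xi_t}{x_t-y'}/t .
\]
Because $\ell'+b\ge\ell$, we have $\log\frac{\ell+b}{\ell'+b}\le\kappa u$, and
so $(1-2u)(\ell'+b)^{-a}\le(\ell+b)^{-a}$. Hence
\begin{equation}\label{eq:pot}
\Phi(x_{t+1},\ell')\le\Phi(x_t,\ell)+2(\ell')^{-a}/t^2+m_t ,
\end{equation}
where $m_t$ has conditional mean zero and conditional variance at most
$8(\ell')^{-a}\Phi(x_t,\ell)/t^2$.

\emph{Step 2: blocks of rounds.} The total decrease of $\ell$ is random, so we
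follow a range of values at once. Put
\[
h_t=\Delta^\alpha+\sum_{r=t}^{T-1}\frac1r,\qquad
\Psi_t=\max_{h_t\le\ell\le\kappa h_t}\Phi(x_t,\ell),\qquad\psi_t=\E\Psi_t.
\]
Then $h_{t_0}\in[1/3,2]$ and $h_t\le3h_{t+1}$. Starting at $t_0$, end a block
as soon as $h$ has halved or $T$ is reached. If block $i\ge0$ runs from $s$ to
$t$, then $h_s\le2^{1-i}$ and $h_t\ge h_s/6$. Thus
\[
v_i:=2h_t^{-a}\sum_{r=s}^{t-1}r^{-2}\le24h_s^\beta/T\le48\cdot2^{-i\beta}/T .
\]
Let $N=(i+1)^2$. Start \eqref{eq:pot} at time $s$ from each of the values
$(1+\rho l/N)h_s$, $l=1,\dots,N$. Stop a run just before its parameter would
fall below $h_t$. This decision is determined by the past. Along each run the
potential is at most $\Psi_s+v_i$ plus a mean-zero martingale. Its mean is
therefore at most $\psi_s+v_i$, and the final value $M_l$ of the martingale
satisfies $\E M_l^2\le4v_i(\psi_s+v_i)$.

Now take any $\ell\in[h_t,\kappa h_t]$. Since
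$\kappa\gamma_r\in[1/r,\kappa/r]$, the number
$\ell+\kappa\sum_{r=s}^{t-1}\gamma_r$ lies in $[h_s,\kappa h_s]$. Round it up
to the grid. The corresponding run is never stopped, and it ends in
$[\ell,(1+6\rho/N)\ell]$. As $V$ is nondecreasing in $\ell$,
\[
\Psi_t\le(1+6\rho/N)\big(\Psi_s+v_i+\max_l|M_l|\big).
\]
Using $\E\max_l|M_l|\le2\sqrt{Nv_i(\psi_s+v_i)}$, we obtain
\[
\sqrt{\psi_t}\le(1+3\rho/N)\big(\sqrt{\psi_s}+2\sqrt{Nv_i}\big).
\]
Both $\sum_i(i+1)^{-2}$ and $\sum_i(i+1)2^{-i\beta/2}$ converge, so
$\psi_T=O_\rho(\psi_{t_0}+1/T)$. The choice $y=\theta_0^*$ and
\eqref{eq:dist} give $\psi_{t_0}=O(\Delta)$.

\emph{Step 3: conclusion.} Since $S$ is $2$-Lipschitz,
$S(x)\le V(x,\ell)/\ell+2\ell$. Take $\ell=\Delta^\alpha\ge1/T$, so that
$b\le2\kappa\ell$. Then
$\E S(x_T)=O_\rho(\ell^{-\beta}\Delta+\ell)=O_\rho(\Delta^\alpha)$.
\end{proof}

The proof remains valid with $e$ in place of $\rho$. This gives the exponent
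$(1+1/e)/2\approx0.684$, with an absolute constant, for every $G$.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For all $G,\varepsilon>0$ there are $c>0$, $T_0$, and a number of zones, all
depending only on $G$ and $\varepsilon$, with the following property. For all
$\mu>0$, $d\ge5$, $T\ge T_0$ and $\tau\in[0,G/\mu]$, there are $C^\infty$
losses satisfying Assumptions \ref{a1}--\ref{a3} on a ball in $\R^d$, and an
initial point, such that Algorithm~\ref{alg} with all $p_j=1$ has
\[
f_0(x_T)\ge c\,\frac{G^2}{\mu}
\min\big\{e^{cd}\Delta,\ \Delta^{\alpha+\varepsilon}\big\}.
\]
The iterates $x_1,\dots,x_T$ lie in the interior of the ball.
\end{theorem}

Take $d$ large and $\varepsilon<1-\alpha$. With $\tau=0$ the error is at least
of order $T^{-\alpha-\varepsilon}$, which contradicts the rate in
\eqref{eq:source}. With $\tau$ small and fixed and $T$ large, it is at least of
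order $\tau^{\alpha+\varepsilon}$, which contradicts the last term of
\eqref{eq:source}.

The substitution $F\mapsto\mu F(\cdot/\mu)$ preserves gradients and attention
weights, so we set $\mu=1$. We do not rescale $G$ in this subsection. The proof
uses two lemmas. The first shows that the attention rule can be made to produce
any prescribed weights of ratio below $\rho$.

\begin{lemma}\label{lem:steer}
Let $1<\rho'<\rho$ and $n\ge2$. There are $M\ge2\rho'$, $G_0>0$ and an integer
$N$, depending only on $G,\rho',n$, with the following property. Let
$H_0,\dots,H_n\ge0$ be convex and $G_0$-Lipschitz on $\R^{d-2}$. Suppose that
$H_0(0)=0$ and that each $H_j$ has a zero of norm at most $\tau/2$. Let
$y_1,\dots,y_T$ have norm at most $G_0$ and satisfy, for $t<T$,
\begin{equation}\label{eq:red}
t(y_t-y_{t+1})=\tfrac52y_t+D_{0,t}+\frac1M\sum_{j=1}^nw_{j,t}D_{j,t},
\qquad D_{j,t}\in\partial H_j(y_t),\quad w_{j,t}\in[1,\rho'].
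\end{equation}
Then there is an instance of the kind described in Theorem~\ref{thm:lower},
with $1+n+N$ zones, for which $f_0(x_T)\ge H_0(y_T)$.
\end{lemma}

\begin{proof}
Let $\psi=\exp\circ\,\sigma$. Choose $c\in(0,G^2)$ with
$\psi(c)=\rho'\psi(-c)$, and fix $\Gamma\in(\sqrt c,G)$. We drop the index $t$
where possible.

Add $N\ge n$ neighbors with $H_j=0$, $D_j=0$ and
$w_j=1+(n\rho'-\sum_{i\le n}w_i)/N$. All weights then lie in $[1,\rho']$ and
sum to $M:=N+n\rho'$. The inner products
$e_j=\psi^{-1}(\psi(-c)w_j)\in[-c,c]$ would produce the attention weights
$w_j/M$. As $N\to\infty$, the mean $\sum_jw_je_j/M$ tends to $-c$, uniformly in
$w_1,\dots,w_n$.

Add two coordinates, write $x=(y,o,s)$, and let
\[
\hat F_j(x)=H_j(y)+\Gamma|s|+\tfrac58\|x\|^2 .
\]
Its minimizer $\theta_j^*$ has $o=s=0$ and norm at most $\min\{\tau/2,G_0\}$.
Set $o_1=G_0/2$, $o_{t+1}=(1-\frac5{2t})o_t$ and $x_t=(y_t,o_t,0)$. The ratios
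$o_t/o_1$ are $1,-\frac32,\frac38,\frac1{16},\dots$, and they are positive and
decreasing from $t=3$ on. So the $x_t$ differ from one another and from every
$\theta_j^*$, and $\|x_t\|<2G_0$.

For $|s_j|\le\Gamma$, the vector $v_j=(D_j,0,s_j)+\frac54x_t$ is a subgradient
of $\hat F_j$ at $x_t$. We have $\ip{v_0}{v_j}=s_0s_j+e_j'$, where
$|e_j'|\le16G_0^2$ and $e_j'$ does not depend on $s_0$ or $s_j$. Choose
\[
s_0=\Big(\frac1M\sum_{j\ge1}w_j(e_j'-e_j)\Big)^{1/2},\qquad
s_j=\frac{e_j-e_j'}{s_0}.
\]
As $N\to\infty$ and $G_0\to0$, we have $s_0\to\sqrt c$ uniformly. Hence
$|s_j|\le\Gamma$ for all $j\ge0$ when $N$ is large and $G_0$ is small. By
construction, $\ip{v_0}{v_j}=e_j$ and $s_0+\sum_jw_js_j/M=0$. Together with
\eqref{eq:red}, this shows that $(x_t)$ is a run of Algorithm~\ref{alg} with
these subgradients.

It remains to make the losses smooth. The function
$\hat F_j-\frac12\|\cdot\|^2$ is strictly convex. Take its supporting affine
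function with slope $v_j-x_t$ at each $x_t$, using any subgradient at $t=T$,
and the one with slope $-\theta_j^*$ at $\theta_j^*$. Near its own point, each
of these finitely many functions strictly exceeds the others. Convolve their
maximum with a smooth even probability density of small support, and add
$\frac12\|\cdot\|^2$. The result $F_j$ is $C^\infty$ and $1$-strongly convex.
It has the same minimizer and minimum as $\hat F_j$, and at $x_t$ it has the
same value and the gradient $v_j$. On the ball of radius $2G_0$ its gradient
has norm at most $\Gamma+4G_0$, which is below $G$ for small $G_0$. Finally,
$f_0(x_T)=\hat F_0(x_T)\ge H_0(y_T)$.
\end{proof}

The second lemma provides a polygonal path. Edge $b$ will be traversed in time
proportional to $e^{-hb}$, and the loss at vertex $a$ will be proportional to
$e^{\beta'ha}$.

\begin{lemma}\label{lem:path}
Let $0<\beta'<1$ and $\rho'>(1+\beta')/(1-\beta')$. There are
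$h,\zeta\in(0,1)$, $C\ge\rho'$, an integer $m\ge3$, and vectors $Y_a,U_a$
$(a\ge0)$ in a Hilbert space, such that
\[
\ip{U_a}{Y_b}=\one_{a=b},\qquad\|U_a\|\le Ce^{(1-\beta')ha/2},\qquad
\|Y_a\|\le\|Y_0\|,
\]
and the numbers $P_{b,a}=e^{hb-\beta'ha}\ip{Y_b-Y_{b+1}}{Y_a}$ satisfy
\begin{enumerate}
\item[(i)] $-C\le P_{b,a}\le\rho'-\zeta$ for all $a,b$;
\item[(ii)] $P_{b,a}\ge1+\zeta$ if $a\in\{b,b+1\}$;
\item[(iii)] $P_{b,a}\le1-\zeta$ if $|a-b|\ge m-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vartheta=(1+\beta')/2$ and $\iota>0$. Define $\varphi(u)=0$ for
$u\le-\iota$, $\varphi(u)=1+u/\iota$ on $[-\iota,0]$, and
$\varphi(u)=1-\vartheta+\vartheta e^{-\min\{u,1/\iota\}}$ for $u\ge0$. Put
\begin{align*}
K(s)&=-e^{\beta's}\int e^{(1-\beta')u}\varphi(u-s)\varphi'(u)\,du\\
&=\vartheta\int_{-s}^{1/\iota-s}e^{-\beta'u}\varphi(u)\,du
-\frac{e^{\beta's}}{\iota}\int_{-\iota}^0e^{(1-\beta')u}\varphi(u-s)\,du .
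\end{align*}
As $\iota\to0$,
\[
\sup K\le\vartheta\int e^{-\beta'u}\varphi(u)\,du\to\frac{1+\beta'}{4\beta'},
\qquad
K(0)\to\frac{1+\beta'}{4\beta'}-\frac12=\frac{1-\beta'}{4\beta'} .
\]
So we can fix $\iota$, $A>0$ and $\zeta\in(0,1/4)$ with $AK(0)\ge1+3\zeta$ and
$A\sup K\le\rho'-3\zeta$. The function $K$ is continuous, vanishes for
$s\ge\iota+1/\iota$, and tends to zero as $s\to-\infty$.

For an orthonormal family $\{e_i,e_b'\}$, set
\[
Y_b=\sqrt A\sum_{i\ge-1/(\iota h)}e^{-(1-\beta')hi/2}\,
\varphi\big(h(b-i)\big)\,e_i+\sqrt\zeta\,e^{-(1-\beta')hb/2}e_b',\qquad
U_a=\frac{e^{(1-\beta')ha/2}}{\sqrt\zeta}\,e_a' .
\]
The sum runs over integers and has finitely many nonzero terms. Substituting
$u=h(b-i)$ gives
\[
P_{b,a}=AK_h\big(h(b-a)\big)+\zeta\one_{a=b}-\zeta e^{-h}\one_{a=b+1},
\]
where
\[
K_h(s)=e^{\beta's}\sum_{u\in h\mathbb Z}e^{(1-\beta')u}\varphi(u-s)
\big[\varphi(u)-\varphi(u+h)\big].
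\]
The omitted indices $i$ contribute nothing, since they have $u>1/\iota$.

The function $K_h$ also vanishes for $s\ge\iota+1/\iota$. For smaller $s$ it is
a Riemann--Stieltjes sum for $K(s)$, over a bounded interval and with an
integrand that is Lipschitz uniformly in $s$. Hence $K_h\to K$ uniformly as
$h\to0$. Fix $h$ so that $A\sup|K_h-K|$ and $A|K(-h)-K(0)|$ are at most
$\zeta/2$. Then (ii) holds, and (i) holds for large $C$. Choosing $m$ with
$A|K(s)|\le1/2$ for $|s|\ge h(m-1)$ gives (iii). Finally, (ii) implies
$\|Y_b\|^2-\|Y_{b+1}\|^2=\ip{Y_b-Y_{b+1}}{Y_b+Y_{b+1}}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\beta'\in(0,\beta)$ with $1/(1+\beta')\le\alpha+\varepsilon$, and then
$\rho'$ with $(1+\beta')/(1-\beta')<\rho'<\rho$. Apply Lemma~\ref{lem:path},
and then Lemma~\ref{lem:steer} with $n=m+2$. Label the last two neighbors $+$
and $-$. Put $R=\|Y_0\|$, $g=G_0/2$ and $w^\circ=(1+\rho')/2$.

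We will fix a small constant $\delta$, and then a large constant $k$. All
constants, including those in $\asymp$, depend only on $G$ and $\varepsilon$.
We may assume that $\Delta$ is below any given constant. Indeed, we can
increase $T_0$, and an instance for a smaller $\tau$ is also an instance for
the given $\tau\le G$.

\emph{Step 1: losses.} There are two cases:
\[
\text{(A)}\ \ \tau\ge1/T:\ \ \ell=\ell_0=\tau/2;\qquad\qquad
\text{(B)}\ \ \tau<1/T:\ \ \ell=\frac{gw^\circ}{MT},\ \ \ell_0=0.
\]
Define $r>0$ by $kr^2R^2=g\ell$. In both cases $r^2\asymp\ell\asymp\Delta$.

For an integer $B\ge1$, let $X$ be the span of $Y_0,\dots,Y_B$. For
$0\le a\le B$, let $Q_a$ be the projection of $(r/\delta)e^{\beta'ha}U_a$ onto
$X$. Every $u\in X$ then has the expansion
\begin{equation}\label{eq:dual}
u=\frac\delta r\sum_{a=0}^Be^{-\beta'ha}\ip{u}{Y_a}\,Q_a .
\end{equation}
Let $\chi(s)=\max\{s,-(C+1)s\}$. For $y=(u,v)\in X\times\R$, define
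\begin{align*}
H_j(y)&=M\sum_{0\le a\le B,\ a\equiv j\ (\mathrm{mod}\ m)}\chi(\ip{Q_a}{u})
\qquad(1\le j\le m),\\
H_\pm(y)&=\big|\pm kr\ip{Y_0}{u}+g(v+\ell_0)\big|,\\
H_0(y)&=\tfrac\zeta3\max\{\ip{Q_B}{u},0\}+g|v|\,\one_{\text{case A}} .
\end{align*}
These functions have the zeros required by Lemma~\ref{lem:steer}. Their
Lipschitz constants in $u$ are at most $C_1re^{(1+\beta')hB/2}$ for a constant
$C_1$. Let $B_*$ be the largest integer $B$ for which this is at most $g$, and
take $B=\min\{B_*,d-4\}$. Then every $H_j$ is $G_0$-Lipschitz, and
\begin{equation}\label{eq:B}
e^{hB_*}\asymp\Delta^{-1/(1+\beta')}.
\end{equation}
The space $X\times\R$ has dimension $B+2\le d-2$. Any remaining coordinates are
unused and stay at zero.

\emph{Step 2: schedule.} Working backward from $t_B=T$, choose times
$t_{-1}<t_0<\dots<t_B$ with
\[
\delta e^{-hb}\le\delta_b:=\sum_{t=t_b}^{t_{b+1}-1}\frac1t
\le\delta e^{-hb}+\frac2T\qquad(-1\le b<B).
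\]
By \eqref{eq:B}, $e^{hB}/T\to0$ as $\Delta\to0$. So we may assume
$|\delta e^{-hb}/\delta_b-1|\le\zeta/(3C)$ and
$\sum_b\delta_b\le2\delta e^h/(1-e^{-h})$. Fix $\delta$ so small that
$\frac52\delta R^2\le\zeta/3$ and, for large $T$, all these times exceed
$T/2+1$ and
\[
\big|w^\circ(t-\tfrac54)/T-w^\circ\big|\le(\rho'-1)/4
\qquad(t_{-1}\le t\le T).
\]

We prescribe $y_t=(u_t,v_t)$ as follows. Let $u_t=0$ for $t\le t_{-1}$, and
$u_{t_b}=rY_b$ for $0\le b\le B$. Between these times, interpolate linearly
with respect to the clock $\sum1/t$. In case A let $v_t=0$ throughout. In case
B let $v_t=0$ for $t<t_{-1}$, and $v_t=(-1)^{t-t_{-1}}\ell$ afterward. For
small $\Delta$ we have $\|y_t\|\le G_0$. It remains to verify \eqref{eq:red}.

\emph{Step 3: the zones $\pm$ and the coordinate $v$.} We always use
subgradients of the form $D_\pm=\varsigma_t(\pm krY_0,g)$.

For $t<t_{-1}$, take $w_\pm=w^\circ$, and let the $u$-parts of the other
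subgradients be zero. The $u$-component of \eqref{eq:red} then holds. In case A
take $\varsigma_t=1$. In case B the point $y_t=0$ is a kink of $H_\pm$. There
we take $\varsigma_t=0$, except that $\varsigma_t=-t/(2T)$ at $t=t_{-1}-1$.
This moves $v$ from $0$ to $\ell$, as prescribed.

For $t\ge t_{-1}$ we have $kr|\ip{Y_0}{u_t}|\le g\ell=g|v_t+\ell_0|$, so
$\varsigma_t=\operatorname{sign}(v_t+\ell_0)$ is admissible. Put
$\bar w_t=w^\circ$ in case A, and $\bar w_t=w^\circ(t-\frac54)/T$ in case B.
For any $|\omega_t|\le(\rho'-1)/4$, the weights
$w_\pm=\bar w_t\pm\varsigma_t\omega_t$ lie in $[1,\rho']$. The two zones then
contribute
\[
\frac2M\big(\omega_tkrY_0,\ \varsigma_t\bar w_tg\big)
\]
to \eqref{eq:red}. In case B the $v$-part equals $(2t-\frac52)v_t$, which gives
$v_{t+1}=-v_t$. In case A it equals $2w^\circ g/M\le g$ in every round, and we
cancel it with a subgradient of the term $g|v|$ of $H_0$. The $v$-component of
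\eqref{eq:red} therefore always holds.

\emph{Step 4: from $0$ to $rY_0$.} For $t_{-1}\le t<t_0$ we have $u_t=s_trY_0$
with $s_t\in[0,1]$. Give zones $1,\dots,m$ the weight $1$. For term $a$ use the
slope $e^{-\beta'ha}\ip{Y_0}{Y_a}/R^2$ of $\chi$. This is admissible: it equals
$1$ for $a=0$, and for $a\ge1$ it lies in $[-1,1]$ while $\ip{Q_a}{u_t}=0$. Let
the $u$-part of $D_0$ be zero. By \eqref{eq:dual}, these zones contribute
$rY_0/(\delta R^2)$. So the $u$-component of \eqref{eq:red} holds with
\[
\omega_t=-\frac M{2k}\Big(\frac1{\delta_{-1}}+\frac52s_t
+\frac1{\delta R^2}\Big).
\]
As $\delta_{-1}\ge\delta$, a large constant $k$ ensures
$|\omega_t|\le(\rho'-1)/4$.

\emph{Step 5: from $rY_b$ to $rY_{b+1}$.} For $t_b\le t<t_{b+1}$ with $b\ge0$,
take $\omega_t=0$, and let the $u$-part of $D_0$ be $\frac\zeta3Q_B$. Zones
$1,\dots,m$ must then contribute
\[
\frac{r(Y_b-Y_{b+1})}{\delta_b}-\frac52u_t-\frac\zeta3Q_B
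=\sum_{a=0}^B\pi_aQ_a ,
\]
where, by \eqref{eq:dual},
\[
\pi_a=\frac{\delta e^{-hb}}{\delta_b}P_{b,a}
-\frac{5\delta}{2r}e^{-\beta'ha}\ip{u_t}{Y_a}-\frac\zeta3\one_{a=B}.
\]
By Step 2, $|\pi_a-P_{b,a}|\le\zeta$. The terms $b$ and $b+1$ belong to
different zones. Give these two zones the weights $\pi_b$ and $\pi_{b+1}$,
which lie in $[1,\rho']$ by (i) and (ii). Give the other zones $j\le m$ the
weight $\rho'$. For term $a$ in zone $j$, use the slope $\pi_a/w_j$. This
produces the required contribution.

We check that the slopes are admissible. For $a\in\{b,b+1\}$ the slope is $1$,
and $\ip{Q_a}{u_t}\ge0$. For every other $a$ we have $\ip{Q_a}{u_t}=0$, so we
need $-(C+1)\le\pi_a/w_j\le1$. The lower bound follows from (i). So does the
upper bound when $w_j=\rho'$. Otherwise $a$ is congruent to $b$ or $b+1$ modulo
$m$. Then $|a-b|\ge m-1$, and (iii) gives $\pi_a\le1\le w_j$.

Thus \eqref{eq:red} holds in every round, and Lemma~\ref{lem:steer} gives
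\[
f_0(x_T)\ge H_0(y_T)=\frac{\zeta r^2}{3\delta}\,e^{\beta'hB}
\asymp\min\big\{e^{\beta'hd}\Delta,\ \Delta^{1/(1+\beta')}\big\},
\]
by \eqref{eq:B}. Since $1/(1+\beta')\le\alpha+\varepsilon$, the theorem
follows.
\end{proof}

Step 5 shows the mechanism. Along each edge, loss passes from a zone with a
higher attention weight to a zone with a lower one. The currently weighted sum
of these losses decreases, but their unweighted sum grows by a constant factor.
Each transfer uses one new dimension. The transfers can continue until the
dimensions run out or the Lipschitz bound is reached.

\subsection{Complexity Analysis}

The running average needs one extra vector and $O(d)$ operations per round. It
needs no extra gradient or message, and $q$ is computed once from the
dendrogram. By Theorem~\ref{thm:avg}, it reaches error $\eta G^2/\mu$ within
$\lceil8/\eta\rceil$ rounds whenever $q\mu\tau/G\le\eta/2$. For the last
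iterate in high dimension, both conditions have $\eta^{1/\alpha}$ in place of
$\eta$, up to constants, and this exponent cannot be lowered. For large $G$,
$1/\alpha$ approaches $2e/(e+1)\approx1.46$.

\section{Discussion}

The results concern the worst-case optimization error of a given fusion rule.
They do not bear on the empirical findings of \cite{sgf}, or on whether fusion
generalizes better than local training. The hard losses depend on $T$, as in
\cite{harvey}, and their smoothness constants are not uniformly bounded.

Three gaps remain. First, the exponential dependence on $d$ is determined only
up to its base, and we did not optimize the large constant in
Theorem~\ref{thm:dim}. Second, the lower bound uses $p_j=1$ and a number of
zones that grows as $\varepsilon\to0$. The exact exponent for a prescribed
small dendrogram is open. Third, under random sampling with $\tau=0$ and $d$
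fixed, optimizing $\varepsilon$ in Theorem~\ref{thm:dim} gives
$e^{O(\sqrt{\log T})}/T$. We do not know whether this can be improved to
$O(\log T/T)$.

\section{Conclusions}

This paper corrected and strengthened the convergence theorem of SGFusion. A
running average attains $4G^2/(\mu T)+qG\tau$ for any number of zones, with the
optimal order in $T$ and the optimal coefficient of $\tau$. The last iterate
can be worse by a factor exponential in the dimension, until its error reaches
$\Delta^{\alpha+o(1)}G^2/\mu$. For a worst-case guarantee, a zone should
therefore return the average.

\end{document}
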